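# Exact Capacity of Distributed One-Bit Transmission and Fusion up to a Critical Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning (FL) client can reach a remote server through a cluster of nodes that quantize its signal. We study the best rate of such a cluster when the number of nodes is unrestricted, the downlink is perfect, and the nodes share a forwarding budget of $R$ nats per symbol. For binary signaling and one-bit nodes with independent errors of rate $p$, we determine the capacity exactly up to a critical budget. It equals $R$ up to the single-link capacity. It then equals $R-d(\delta\|p)$, where $h(\delta)=\log 2-R$, for as long as $\delta\ge p^2/(p^2+(1-p)^2)$. A node participation threshold attains this rate, and a strong converse holds for every number of nodes and every interactive protocol. The critical budget is sharp, since layered coding does strictly better beyond it. For any finite constellation of distinguishable symbols and finitely many node types with positive transition probabilities, we also find the exact exponent at which capacity approaches the full constellation rate. For Gaussian quadratic losses, the first result gives the optimal FL error up to the critical budget.**

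***Index Terms*—Federated learning, distributed quantization and fusion, diamond network, participation control, reverse hypercontractivity.**

## I. Introduction

Wireless federated learning (FL) is limited by the uplink from the clients to the server. Kandelusy, Brinton, and Kim [1] proposed to share this uplink among nearby nodes. Each node quantizes the client's signal to its signs, and the server fuses the signs as in [2]. Clusters whose bit error rate (BER) exceeds a threshold are excluded. Their work raises two questions: how much can erroneous links contribute to learning, and can a cluster match a point-to-point link with the same resources? The analysis in [1] treats one scheme. Answering these questions over all schemes requires the capacity of the cluster.

A cluster is a diamond network [3] with rate-limited relay links, and its capacity is unknown in general. Exact results are available when the relays do not know the codebook [4], [5], and when one of two relays is noiseless [6]. Binary symmetric parallel relays were studied in [7], where every relay has its own link, so that the total forwarding rate grows with their number. Upper bounds beyond the cut-set bound were obtained for one relay in [8], [9] and for two relays in [10], [11]. The CEO problem [12] has many agents and a total budget, but its source is i.i.d. Here the client chooses a codebook, and the nodes may exploit it.

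To our knowledge, the capacity of a cluster of noisy one-bit nodes under a total budget has not been determined at any finite budget above the single-link capacity. Our contributions, all for an unrestricted number of nodes and a perfect downlink, are as follows.

- **Exact capacity:** For binary signaling and one-bit nodes, we find the capacity up to an explicit critical budget and prove that the formula fails beyond it (Theorem 1).
- **General constellations:** For finite constellations and finitely many node types, we find the exact exponent of the gap to the full constellation rate as the budget grows (Theorem 2).
- **Convergence:** For Gaussian quadratic losses and budgets up to the critical one, we obtain the optimal learning error in the limit of large dimension (Corollary 1).

Our upper bounds on capacity hold for every finite number of nodes, and hence also for the usual diamond network without a downlink.

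The converse builds on Liu and Özgür [8], who combined reverse hypercontractivity with a less noisy auxiliary observation. We couple all nodes through one such observation, in the spirit of Sato [13]. The main new step is to construct, from Lamperti's law [14], an auxiliary observation for which the bound is tight. The coding scheme draws on erasure decoding [15] and censoring sensors [16].

## II. System Model

Logarithms are natural. We write $h$ for binary entropy, $d(\cdot\|\cdot)$ for binary relative entropy, and $Wf(x)=\sum_yW(y|x)f(y)$ for a channel $W$.

### A. Federated Machine Learning

There are $N$ clients, and the server minimizes

$$F(\boldsymbol w)=\frac1N\sum_{i=1}^NF_i(\boldsymbol w),\qquad \boldsymbol w\in\mathbb R^Z. \tag{1}$$

Each client has its own cluster and frequency band, with independent noise. We consider a single cluster until Section III-E.

### B. Distributed quantized transmission and fusion

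The client sends $n$ symbols from a finite constellation $\mathcal X$. Each of $K$ nodes observes them through one of the memoryless channels $W_1,\dots,W_J$, called types, with finite output alphabet $\mathcal Y$. The noise is independent across nodes, and all entries of the $W_j$ are positive. This includes the PSK model of [1] with finitely many known channel gains.

A *code with budget $R$* lets the nodes send $B$ error-free bits in total, where $2^B\le e^{nR}$. It operates as follows.

- Based on the bits received so far, the server decides when the next bit is sent and by which node.
- That bit is any function of the node's observations so far and the earlier bits.
- All bits are broadcast on the downlink. Each client symbol may depend on the message and the earlier bits.

The $B$ bits form the transcript $\pi$, from which the server decodes a uniform message $m\in\{1,\dots,M\}$. The capacity $C(R)$ is the supremum, over all finite clusters formed from the given types, of the rates $n^{-1}\log M$ attainable with vanishing error as $n\to\infty$. It is nondecreasing, concave by time sharing, and at most $\min\{R,\log|\mathcal X|\}$. A point-to-point link with the same budget carries rate $R$.

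### C. Participation control

We apply the BER threshold to the errors that a node actually experiences in a block. A node cannot observe these errors, but it can check whether its observation is unusually close to a codeword. **Algorithm 1** states the rule for one-bit nodes.

**Algorithm 1: Participation control for one block**

```
Choose δ with h(δ) = log 2 − R, and a small slack
for k = 1, ..., K do
    if a codeword is within relative Hamming distance
       δ + slack of the signs observed by node k then
        node k reports that codeword
        the server closes the block
    end
end
```

The reports for many blocks are encoded together. Appendix A counts all of their cost, including the cost of identifying the participating node.

## III. Capacity and Convergence Analysis

### A. Preliminaries

*1) Achievable rates:* We need a layered version of Algorithm 1. Let $U_1,\dots,U_L,X$ be finite random variables, and write $U^i=(U_1,\dots,U_i)$. For layer $i$, choose a type $W_{(i)}$ and any channel $T_i(y|u^i,x)$, and let $Y_i$ be the output of $T_i$. With $\bar W_i(y|u^{i-1})=\sum_xP(x|u^{i-1})W_{(i)}(y|x)$, define

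$$R_i=\mathbb E\log\frac{P(Y_i|U^i)}{\bar W_i(Y_i|U^{i-1})},\qquad E_i=\mathbb E\log\frac{T_i(Y_i|U^i,X)}{W_{(i)}(Y_i|X)}. \tag{2}$$

**Lemma 1.** $C\big(\sum_iR_i\big)\ge\sum_i(R_i-E_i)$.

*Proof:* See Appendix A.

*2) A converse for any number of nodes:*

**Lemma 2.** Let $0<\sigma<1$. Suppose that a channel $V(dz|x)$, channels $A_j(y|z)$, and a probability measure $Q$ satisfy $D(V(\cdot|x)\|Q)\le D_0$ and

$$\int\log A_jf(z)\,V(dz|x)\ge\frac1\sigma\log W_j(f^\sigma)(x) \tag{3}$$

for all $x$, all $j$, and all $f>0$. Then every code with budget $R$ satisfies

$$\sum_\pi\sup_mP(\pi|m)\le e^{n[(1-\sigma)R+\sigma D_0]}. \tag{4}$$

In particular, $C(R)\le(1-\sigma)R+\sigma D_0$.

*Proof:* Inequality (3) tensorizes by a standard argument. Let $f(y_1,y_2)>0$, and let $g(z_1,y_2)$ be the result of applying $A_j$ to its first coordinate. Applying (3) in the second coordinate and then the convexity of log-sum-exp gives

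$$\mathbb E\log A_j^{\otimes2}f\ge\frac1\sigma\mathbb E\log\sum_{y_2}W_j(y_2|x_2)g(z_1,y_2)^\sigma\ge\frac1\sigma\log\sum_{y_2}W_j(y_2|x_2)e^{\sigma\mathbb E\log g(z_1,y_2)}.$$

By (3) in the first coordinate, this is at least $\sigma^{-1}\log W_j^{\otimes2}(f^\sigma)(x_1,x_2)$. Induction gives the $n$-fold inequality, and monotone convergence extends it to $f\ge0$.

Let $S_{k,\pi}$ be the set of observations of node $k$ that are consistent with its bits in $\pi$, and let $j(k)$ be its type. The products $\prod_kS_{k,\pi}$ partition $(\mathcal Y^n)^K$. The pair $(m,\pi)$ determines the client's sequence $x^n$, and

$$P(\pi|m)=\prod_kW_{j(k)}^{\otimes n}(S_{k,\pi}|x^n). \tag{5}$$

By the partition property,

$$\nu(\pi)=\int\prod_kA_{j(k)}^{\otimes n}(S_{k,\pi}|z^n)\,Q^{\otimes n}(dz^n)$$

is a probability distribution. Change the measure from $Q^{\otimes n}$ to $V^{\otimes n}(\cdot|x^n)$ and apply Jensen's inequality. The tensorized (3), applied to the indicator of each $S_{k,\pi}$, then gives

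$$\log\nu(\pi)\ge\sigma^{-1}\log P(\pi|m)-nD_0.$$

Hence $P(\pi|m)\le e^{n\sigma D_0}\nu(\pi)^\sigma$. Hölder's inequality gives $\sum_\pi\nu(\pi)^\sigma\le2^{B(1-\sigma)}$, which proves (4). The probability of correct decoding is at most $1/M$ times the left side of (4). ∎

### B. Assumptions

Each result below uses one of the following assumptions.

**Assumption 1 (one-bit nodes):** $\mathcal X=\mathcal Y=\{\pm1\}$, and every type is a binary symmetric channel (BSC) with crossover probability at most $1/2$. The smallest crossover probability is $p\in(0,1/2)$.

**Assumption 2 (distinguishable symbols):** $|\mathcal X|\ge2$, and for all $x\ne x'$ some type has $W_j(\cdot|x)\ne W_j(\cdot|x')$.

Assumption 1 describes BPSK with one sign bit per node and symbol.

### C. Capacity of One-Bit Clusters

Define the single-link capacity and the critical point by

$$C_1=\log2-h(p),\qquad\delta_c=\frac{p^2}{p^2+(1-p)^2},\qquad R_c=\log2-h(\delta_c).$$

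**Theorem 1.** Let Assumption 1 hold. For $C_1\le R<\log2$, let $\delta\in(0,p]$ solve $h(\delta)=\log2-R$.

(a) If $R\le C_1$, then $C(R)=R$.

(b) If $C_1\le R\le R_c$, then

$$C(R)=R-d(\delta\|p)=\log2+\delta\log p+(1-\delta)\log(1-p). \tag{6}$$

Moreover, for every $n$ and $K$, a code with $M$ messages is decoded correctly with probability at most $e^{nC(R)}/M$.

(c) If $R_c<R<\log2$, then $C(R)>R-d(\delta\|p)$.

For the proof, write $\theta=1-2p=\tanh\ell$. For $\alpha>1$, set

$$\sigma=1-\frac1\alpha,\qquad a=\tanh\alpha\ell,\qquad D_\alpha=\frac{\log\cosh\alpha\ell-\alpha\log\cosh\ell}{\alpha-1}.$$

For $t=\tanh s$, let

$$\Psi(t)=\frac1\sigma\log\big[(1-p)(1+t)^\sigma+p(1-t)^\sigma\big]=\frac1\sigma\log\frac{\cosh(\ell+\sigma s)}{\cosh\ell}-\log\cosh s.$$

Since $\ell+\sigma\alpha\ell=\alpha\ell$, we have

$$\Psi'(0)=\theta,\qquad\Psi'(a)=0,\qquad\Psi(a)=D_\alpha. \tag{7}$$

The next lemma is the main step.

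**Lemma 3.** If $1<\alpha\le2$, there is an even probability density $Q$ on $(-1,1)$ such that

$$\int(1+az)\log(1+tz)\,Q(z)\,dz\ge\Psi(t)\qquad(|t|<1), \tag{8}$$

with equality at $t=a$.

*Proof:* See Appendix B.

*Proof of Theorem 1:*

*Achievability.* Apply Lemma 1 with one layer, nodes of BER $p$, a uniform $U_1=X$, and $T_1=\mathrm{BSC}(\delta)$. This is Algorithm 1. It has $R_1=R$ and $E_1=d(\delta\|p)$, so $C(R)\ge R-d(\delta\|p)$. Taking $\delta=p$ and time sharing proves (a).

*Converse.* For $R=C_1$, the bound follows by counting transcripts. For $R>C_1$, choose $\alpha$ so that $a=1-2\delta$. Then $R=\alpha\ell a-\log\cosh\alpha\ell$, and

$$R-d(\delta\|p)=\ell a-\log\cosh\ell=(1-\sigma)R+\sigma D_\alpha. \tag{9}$$

As a function of $R$, the left side has derivative $1/\alpha=1-\sigma$. Also, $R\le R_c$ exactly when $\alpha\le2$.

In that case, take $Q$ from Lemma 3 and put

$$V(dz|x)=(1+axz)Q(z)\,dz,\qquad A(y|z)=\frac{1+yz}2.$$

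Every positive $f$ is a multiple of $1+ty$ for some $|t|<1$. Thus (8) and the evenness of $Q$ give (3) for $W=\mathrm{BSC}(p)$. Equality at $t=a$ gives $D(V(\cdot|x)\|Q)=D_\alpha$.

Any other type is $W$ followed by a channel $T$. For that type we use $A$ followed by $T$, and (3) persists because $(Tf)^\sigma\ge T(f^\sigma)$. Lemma 2 and (9) now prove (b).

*Sharpness.* Suppose that (6) holds at a budget with $\alpha>2$. The concave function $C$ lies above the differentiable curve $R-d(\delta\|p)$ and touches it there. The tangent to that curve therefore supports $C$, so $C(R')\le(1-\sigma)R'+\sigma D_\alpha$ for all $R'$. By Lemma 1, every layered scheme must then satisfy

$$\sum_i(R_i-E_i/\sigma)\le D_\alpha. \tag{10}$$

We construct three layers that violate (10). Let $U_0=0,U_1,U_2,U_3=X$ be the following martingale. First, $U_1=\pm\varepsilon$ with equal probabilities. Next, $U_2=\operatorname{sign}U_1$ with probability $\varepsilon$, and $U_2=0$ otherwise. Finally, $U_3=U_2$ if $U_2\ne0$, and $U_3$ is a uniform sign otherwise.

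On a transition from $\mu$ to $\mu'$, use $T_i(y|u^i,x)\propto W(y|x)e^{\sigma sy}$, with $s$ depending on the transition. Apply the variational formula for relative entropy with test function $sy$. It shows that the conditional contribution of this transition to $R_i-E_i/\sigma$ is at least

$$\Gamma=\frac1\sigma\sum_{x=\pm1}\frac{1+x\mu'}2\log(\cosh\sigma s+\theta x\sinh\sigma s)-\log(\cosh s+\theta\mu\sinh s).$$

We choose $s$ as follows.

- If $\mu'=\mu$, take $s=0$. Then $\Gamma=0$.
- On a move to $\mu'=\pm1$, take $s=\pm\alpha\ell$. Then $\Gamma=D_\alpha-\log(1\pm\theta a\mu)$.
- On the two moves of size $\varepsilon$, take $s=\theta(\mu'-\mu)/v$, where $v=1-\sigma+\sigma\theta^2$. Taylor expansion gives $\Gamma=\theta^2\varepsilon^2/(2v)+O(\varepsilon^3)$.

Averaging over the transitions yields

$$\sum_i(R_i-E_i/\sigma)\ge D_\alpha+\theta\Big(\frac\theta v-a\Big)\varepsilon^2+O(\varepsilon^3).$$

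The condition $\theta/v>a$ is equivalent to

$$\alpha\coth\alpha\ell>\coth\ell+(\alpha-1)\tanh\ell. \tag{11}$$

The two sides agree at $\alpha=1$ and $\alpha=2$. The left side is strictly convex in $\alpha$, because

$$(r\coth r)''=2(r\coth r-1)/\sinh^2r>0. \tag{12}$$

Hence (11) holds for every $\alpha>2$. This contradicts (10) for small $\varepsilon$ and proves (c). ∎

By (b) and concavity, a cluster matches the point-to-point rate $R$ if and only if $R\le C_1$. Up to $R_c$, the optimal participation threshold $\delta$ is determined by the budget alone.

### D. General Constellations

An *experiment* $e$ consists of a type $j$ and a randomized quantizer $q(u|y)$ with finite output, where $q(\cdot|y)$ is not constant in $y$. Let $P_x^e$ be the law of its output $U$ given $X=x$, and call $I_x(e)=I(Y;U|X=x)$ its cost. Define

$$\beta_x=\min_\omega\sup_e\frac{\sum_{x'\ne x}\omega(x')D(P_x^e\|P_{x'}^e)}{I_x(e)},\qquad\frac1\beta=\frac1{|\mathcal X|}\sum_x\frac1{\beta_x}, \tag{13}$$

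where $\omega$ ranges over distributions on $\mathcal X\setminus\{x\}$.

**Theorem 2.** Under Assumption 2, $0<\beta<\infty$ and

$$\lim_{R\to\infty}-\frac1R\log\big(\log|\mathcal X|-C(R)\big)=\beta.$$

*Proof:* See Appendix C.

This is a channel-coding counterpart, with a downlink, of the CEO exponent in [12]. In particular, no finite budget supports the full constellation rate, whatever the codebook and the number of nodes.

### E. Convergence Bound

**Corollary 1.** In (1), let $F_i(\boldsymbol w)=\frac12\|\boldsymbol w-\boldsymbol\xi_i\|^2$, with independent $\boldsymbol\xi_i\sim\mathcal N(0,\mathcal D_i^2I_Z)$. Suppose that each cluster satisfies Assumption 1 and has a budget no larger than its critical budget. Let $C^{(i)}$ be its capacity, given by Theorem 1. If each client sends $\lfloor\tau Z\rfloor$ symbols during training, then the output $\hat{\boldsymbol w}$ of every protocol satisfies

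$$\frac1Z\mathbb E\|\nabla F(\hat{\boldsymbol w})\|^2\ge\frac1{N^2}\sum_{i=1}^N\mathcal D_i^2e^{-2\tau C^{(i)}}. \tag{14}$$

The bound is attained in the limit as $Z$, and then the cluster sizes, tend to infinity.

*Proof:* We have $\nabla F(\boldsymbol w)=\boldsymbol w-N^{-1}\sum_i\boldsymbol\xi_i$. The factorization (5) also holds across clusters, so the $\boldsymbol\xi_i$ are independent given the joint transcript. The least mean-square error for their sum is therefore the sum of their individual least errors.

Fix the data and noise of all clusters except $i$. What remains is a code for cluster $i$ with message $\boldsymbol\xi_i$. Mutual information is at most the logarithm of the left side of (4). The proof of Theorem 1, or counting transcripts in case (a), bounds it by $\tau ZC^{(i)}$. The fixed variables are independent of $\boldsymbol\xi_i$, so the same bound holds without conditioning. The Gaussian distortion-rate function gives (14).

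For achievability, each client sends a Gaussian rate-distortion codeword at a rate just below $C^{(i)}$, and the server averages the conditional means. ∎

In this model every cluster with positive budget, nonzero data variance, and BER below $1/2$ lowers the optimal error. There is no error floor as $\tau\to\infty$.

## IV. Numerical Illustration

The table evaluates Theorem 1 at the critical budget, with rates in bits per symbol. The last column bounds the rate of any scheme that forwards raw signs under the same budget, since each sign carries at most $C_1$.

| $p$ | $\delta_c$ | $R_c$ | $C(R_c)$ | $C_1$ | Raw signs |
|---|---|---|---|---|---|
| 0.11 | 0.015 | 0.887 | 0.786 | 0.500 | 0.444 |
| 0.20 | 0.059 | 0.677 | 0.560 | 0.278 | 0.188 |
| 0.35 | 0.225 | 0.231 | 0.178 | 0.066 | 0.015 |
| 0.45 | 0.401 | 0.0285 | 0.0214 | 0.0072 | 0.0002 |

As $p\to1/2$, we have $R_c/C_1\to4$ and $C(R_c)/C_1\to3$. These are limiting rates. Our construction uses a number of nodes exponential in its inner block length.

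## V. Conclusion

For one-bit clusters with many nodes and a perfect downlink, a participation threshold on the realized BER attains capacity up to a sharp critical budget. For general finite constellations, we found the exact large-budget exponent. We have not determined the capacity at finite budgets above $R_c$. The capacities with a fixed number of nodes, or without the downlink, also remain open, although our upper bounds apply to both.

## Appendix A: Proof of Lemma 1

*Inner code.* Fix a small $\eta>0$ and draw a superposition codebook of length $n$. Each codeword of layer $i-1$ has $M_i$ children, drawn independently and symbolwise from $P(u_i|u^{i-1})$. The transmitted sequence for each leaf is drawn from $P(x|u^L)$.

If $R_i\le E_i$, take $M_i=1$ and use no nodes for that layer. Since $R_i\ge0$, this can only improve the rate and the budget. Otherwise take

$$M_i=\lceil e^{n(R_i-E_i-4\eta)}\rceil,\qquad K_i=\lceil e^{n(E_i+2\eta)}\rceil,$$

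and assign $K_i$ new nodes of type $W_{(i)}$ to the layer. Given the earlier layers, a node accepts a child $u_i^n$ if

$$\sum_{t=1}^n\log\frac{P(y_t|u_t^i)}{\bar W_i(y_t|u_t^{i-1})}\ge n(R_i-\eta).$$

The first node that accepts some child reports one such child. If no node accepts, a default child is used.

Consider the tests made with the true earlier layers. Given those layers, a node's observation has the product law $\bar W_i$ and is independent of each false child. By Markov's inequality, the probability that any node accepts any false child is at most $K_iM_ie^{-n(R_i-\eta)}$, which tends to zero.

Now suppose that the observation were drawn from $T_i$. By the law of large numbers, with probability tending to one, the true child would be accepted and $\sum_t\log(T_i/W_{(i)})\le n(E_i+\eta)$. Hence, with probability tending to one over the transmitted codewords, this event has conditional $T_i$-probability at least $1/2$.

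For such codewords, a change of measure shows that each actual node accepts the true child with probability at least $\frac12e^{-n(E_i+\eta)}$. The nodes are conditionally independent, so some node accepts with probability tending to one. A union bound over the layers gives a fixed codebook with average error $\varepsilon_n\to0$.

*Cost of the reports.* Fix $n$ and transmit $b$ inner blocks. In layer $i$, let $b_k$ blocks be unclaimed at the turn of node $k$. The node sends the number $t_k$ of blocks that it claims. It then sends one integer out of $\binom{b_k}{t_k}M_i^{t_k}$ to specify those blocks and its reports.

The product $\prod_k\binom{b_k}{t_k}$ is a multinomial coefficient, so it is at most $(K_i+1)^b$. Including rounding to whole bits, the layer always costs at most

$$b\log\big((K_i+1)M_i\big)+K_i\log(4(b+1))$$

nats. This is below $nbR_i$ when $n$, and then $b$, are large.

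*Outer code.* The inner blocks are uses of a memoryless channel. By Fano's inequality, its capacity is at least $(1-\varepsilon_n)\sum_i\log M_i-\log2$. The channel coding theorem attains this as $b\to\infty$, with a fixed number of nodes. Letting $n\to\infty$ and $\eta\to0$ completes the proof. ∎

## Appendix B: Proof of Lemma 3

We start from a density that gives equality in (8) for every $t$ but need not be even. We then make it even while controlling the sign changes of the difference.

*Step 1: An identity.* Let $S,S'$ be independent positive stable variables with $\mathbb Ee^{-rS}=e^{-r^\sigma}$. We use two classical facts [14], [17]. First, $\log S$ is integrable. Second, $(S/S')^\sigma$ has density

$$\frac{\sin\pi\sigma}{\pi\sigma(r^2+2r\cos\pi\sigma+1)},\qquad r>0.$$

Let $\lambda$ be the density of

$$z=\frac{(1-p)^{1/\sigma}S-p^{1/\sigma}S'}{(1-p)^{1/\sigma}S+p^{1/\sigma}S'}.$$

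For $c,c'>0$, the variable $cS+c'S'$ has the law of $(c^\sigma+c'^\sigma)^{1/\sigma}S$. Applying this to the numerator and denominator of $1+tz$ gives

$$\int\log(1+tz)\lambda(z)\,dz=\Psi(t). \tag{15}$$

Put $\Lambda(z)=\lambda(z)/(1+az)$. Differentiating (15) at $a$ and at $0$, and using (7), yields

$$\int\Lambda=1,\qquad\int z\Lambda=0,\qquad\int z^2\Lambda=\theta/a. \tag{16}$$

*Step 2: One crossing.* The variable $\zeta=\operatorname{artanh}z$ has density proportional to $1/(\cosh(2\sigma\zeta-2\ell)+\cos\pi\sigma)$. Cross-multiplication shows that, for $z>0$, the difference $\Lambda(z)-\Lambda(-z)$ has the sign of

$$\begin{aligned}&(\sinh2\ell-a\cosh2\ell)\sinh((1+2\sigma)\zeta)\\&\quad-(\sinh2\ell+a\cosh2\ell)\sinh((1-2\sigma)\zeta)-2a\cos(\pi\sigma)\sinh\zeta.\end{aligned} \tag{17}$$

If $\alpha=2$, all three terms vanish, and $Q=\Lambda$ proves the lemma.

Assume now that $\alpha<2$, so $\sigma<1/2$. The ratio $\sinh(c\zeta)/\sinh(c'\zeta)$ is strictly decreasing for $0<c<c'$. Thus (17), divided by $\sinh((1+2\sigma)\zeta)$, is strictly increasing. Since $\int z\Lambda=0$, there is $z_0\in(0,1)$ such that

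$$\Lambda(z)<\Lambda(-z)\ \text{ on }(0,z_0),\qquad\Lambda(z)>\Lambda(-z)\ \text{ on }(z_0,1). \tag{18}$$

*Step 3: A family of even densities.* Let $\Lambda_-$, $\bar\Lambda$, and $\Lambda_+$ be the minimum, mean, and maximum of $\Lambda(z)$ and $\Lambda(-z)$. For $0<\kappa\le1$, put

$$Q_\kappa(z)=\begin{cases}\Lambda_+(z)/\kappa,&z_1\le|z|\le z_2,\\ \kappa\Lambda_-(z),&\text{otherwise}.\end{cases}$$

We choose $z_1,z_2$ so that $Q_\kappa$ has mass one and second moment $\theta/a$.

This choice exists and is unique. Indeed, $\kappa\Lambda_-<\bar\Lambda<\Lambda_+/\kappa$ almost everywhere. The intervals giving mass one therefore form a continuous family, sliding from $z_1=0$ to $z_2=1$. Along this family the second moment strictly increases. At the first end, $Q_\kappa-\bar\Lambda$ is positive and then negative on $(0,1)$, so the second moment is too small. At the other end it is too large.

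Thus $0<z_1<z_2<1$. By uniqueness and compactness, the endpoints are continuous in $\kappa$. By (16), $Q_\kappa-\Lambda$ integrates every quadratic polynomial to zero.

Let $\psi(z)=(1+az)\log(1+az)$, and define the continuous function

$$G(\kappa)=\int\psi\,(Q_\kappa-\Lambda)=\int\psi\,Q_\kappa-D_\alpha.$$

*Step 4: $G(1)\ge0$.* On $(0,1)$, the function $Q_1-\bar\Lambda$ integrates $1$ and $z^2$ to zero. It also has the sign of $(z-z_1)(z_2-z)$ almost everywhere. Hence $\int_0^1z(Q_1-\bar\Lambda)>0$.

If $z_2\le z_0$, then (18) would give $Q_1-\bar\Lambda\le(\Lambda(-z)-\Lambda(z))/2$ on $(0,1)$. By (16), the same integral would be nonpositive. Therefore $z_2>z_0$, and so $Q_1=\Lambda$ on $(-1,-z_2)$.

It follows that $Q_1-\Lambda$ has the weak signs $+,-,+,-$ on the four intervals separated by $-z_1,z_1,z_2$. Since $\psi'''<0$, the difference between $\psi$ and its quadratic interpolant at these three points has the same signs. Thus $G(1)\ge0$.

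*Step 5: $G(\kappa)<0$ for small $\kappa$.* The mass of $Q_\kappa$ outside $z_1\le|z|\le z_2$ is at most $\kappa$. Also $\int_{z_1}^{z_2}\Lambda_+\le\kappa$, so $z_2-z_1\to0$ as $\kappa\to0$. Hence $Q_\kappa$ converges weakly to the uniform law on $\pm\sqrt{\theta/a}$, and

$$G(\kappa)\to\varphi(\sqrt{\theta a})-D_\alpha,\qquad\varphi(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$

Put $u=\alpha\ell$. Since $\varphi(\tanh r)=r\tanh r-\log\cosh r$, we have

$$D_\alpha=\frac{\ell u}{u-\ell}\int_\ell^u\varphi(\tanh r)\frac{dr}{r^2}.$$

The weight in this integral has mass one. By (12), $r\coth r$ lies strictly below its chord on $(\ell,u)$. Integrating the inverse square of the chord gives

$$\frac{\ell u}{u-\ell}\int_\ell^u\frac{dr}{(r\coth r)^2}>\frac{\ell u}{(\ell\coth\ell)(u\coth u)}=\theta a.$$

The function $t\mapsto\varphi(\sqrt t)$ is convex and strictly increasing. Jensen's inequality therefore gives $D_\alpha>\varphi(\sqrt{\theta a})$.

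*Step 6: The inequality for all $t$.* By Steps 4 and 5, we can choose $\kappa$ with $G(\kappa)=0$. Set $Q=Q_\kappa$ and $\Delta=(1+az)(Q-\Lambda)$. Then $\Delta$ integrates to zero each of

$$1,\qquad z,\qquad(1+az)^{-1},\qquad\log(1+az). \tag{19}$$

It has the weak signs $-,+,-,+,-$ on the intervals separated by $-z_2,-z_1,z_1,z_2$.

The second derivative of a linear combination of (19) is an affine function divided by $(1+az)^3$. By Rolle's theorem, a nonzero combination has at most three zeros. Interpolation at four points by such combinations is therefore possible.

Fix $t\notin\{0,a\}$, and let $g$ be $\log(1+tz)$ minus its interpolant at $\pm z_1,\pm z_2$. Then

$$\big((1+az)^3g''(z)\big)''=-\frac{6t^2(a-t)^2(1+az)}{(1+tz)^4}<0.$$

Rolle's theorem gives three zeros of $g'$ and two of $g''$, and strict concavity excludes further zeros. Thus $g''$ has signs $-,+,-$, then $g'$ has signs $+,-,+,-$, and $g$ has signs $-,+,-,+,-$. These agree with the signs of $\Delta$, so

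$$\int\log(1+tz)\Delta(z)\,dz=\int g\Delta\ge0.$$

Together with (15), this is (8). Equality holds at $t=0$ and $t=a$. ∎

## Appendix C: Proof of Theorem 2

*Step 1: The constants.* Let $w>0$ be the least entry of the types, and put $k(t)=t-1-\log t$. Fix $x$ and $j$. For $f\ge0$ with $W_jf(x)=1$, write

$$\operatorname{Ent}f=W_j(f\log f-f+1)(x),\qquad\Omega=\max f-\min f.$$

We have $f\le1/w$ and $W_jf(x')\ge w$. Elementary second-order bounds give

$$\operatorname{Ent}f\ge w^2\Omega^2/8,\qquad k(W_jf(x'))\le\Omega^2/w. \tag{20}$$

For an experiment, let $f_u=q(u|\cdot)/P_x^e(u)$. Then $I_x(e)$ and $D(P_x^e\|P_{x'}^e)$ are the $P_x^e$-averages of $\operatorname{Ent}f_u$ and $k(W_jf_u(x'))$, respectively. Hence the ratios in (13) are bounded. Assumption 2 gives $\beta_x>0$.

Let $\omega_x$ attain the minimum in (13). Use the binary quantizer $q(1|y)=\xi f(y)$ and let $\xi\to0$. Its output $0$ contributes $O(\xi^2)$ to both averages, so

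$$\sum_{x'\ne x}\omega_x(x')k(W_jf(x'))\le\beta_x\operatorname{Ent}f. \tag{21}$$

*Step 2: Converse.* Fix $0<\eta<1/2$ and put $\sigma=1-\varepsilon$. Define a channel $V$ on $\mathcal X$ by the off-diagonal entries

$$V(x'|x)=(1-\eta)\varepsilon\,\omega_x(x')/\beta_x.$$

For small $\varepsilon$, the matrix $A_j=V^{-1}W_j=W_j+O(\varepsilon)$ is stochastic and positive.

We verify (3) for $f$ normalized as above. Since $\sum_zV(z|x)A_jf(z)=1$, the left side of (3) equals $-\sum_zV(z|x)k(A_jf(z))$. Uniformly in $f$, we have $A_jf=W_jf+O(\varepsilon\Omega)$. Consequently,

$$k(A_jf(x))=O(\varepsilon^2\Omega^2),\qquad k(A_jf(x'))=k(W_jf(x'))+O(\varepsilon\Omega^2).$$

By (20) and (21), the left side of (3) is at least $-\varepsilon(1-\eta+O(\varepsilon))\operatorname{Ent}f$.

For the right side, comparing second derivatives on $(0,1/w]$ gives

$$1+\sigma(t-1)-t^\sigma\ge\sigma\varepsilon w^\varepsilon(t\log t-t+1).$$

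Using $\log t\le t-1$, we find that the right side of (3) is at most $-\varepsilon w^\varepsilon\operatorname{Ent}f$. Thus (3) holds for all small $\varepsilon$.

Let $Q$ be the capacity-achieving output law of $V$. We may then take $D_0$ to be the capacity of $V$ [18, Thm. 4.5.1]. As $\varepsilon\to0$, the optimal input tends to the uniform law, and

$$H(V(\cdot|x))=(1-\eta+o(1))\beta_x^{-1}\varepsilon\log(1/\varepsilon).$$

For small $\varepsilon$, Lemma 2 therefore gives

$$C(R)\le\log|\mathcal X|+\varepsilon\big[R-(1-2\eta)\beta^{-1}\log(1/\varepsilon)\big].$$

Choosing $\varepsilon=e^{-\beta(R+1)/(1-2\eta)}$ yields $\log|\mathcal X|-C(R)\ge\varepsilon$ for large $R$. Since $\eta$ is arbitrary, the exponent is at most $\beta$.

*Step 3: Achievability.* Let $X$ be uniform, and let $U_i$ be the outcomes of adaptively chosen experiments on fresh observations $Y_i$. We can fix the sequence of types in advance by inserting idle layers. Take $T_i=P(Y_i|U^i,X)$ in Lemma 1. Then $E_i$ is the expected cost of experiment $i$, and $R_i-E_i=I(X;U_i|U^{i-1})$. Hence

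$$C\Big(\log|\mathcal X|+\sum_iE_i\Big)\ge\log|\mathcal X|-H(X|U^L). \tag{22}$$

We use a guess-and-confirm test, following Chernoff [19]. By the minimax theorem and rational approximation, for each $x$ there is a finite list of experiments, of total cost $c_x>0$ under $x$, whose total divergence against every $x'\ne x$ is at least $(1-\eta)\beta_xc_x$.

Fix $0<\eta'\le1/6$ and let $T$ be large. One round of the test has three parts.

1. Form a guess $\hat x$ from a fixed number of unquantized observations, with error probability at most $\eta'$ for every input.
2. Repeat the list for $\hat x$ exactly $\lceil T/((1-\eta)^2\beta_{\hat x}c_{\hat x})\rceil$ times.
3. Accept if, on these repetitions, the log-likelihood ratio of $\hat x$ against every other symbol is at least $T$.

A wrong guess is accepted with probability at most $e^{-T}$. A correct guess is accepted with probability tending to one. Run fresh rounds until acceptance, for at most $\lceil T\rceil$ rounds. For large $T$, each round ends the test with probability at least $1-2\eta'$. The error probability is at most $(T+2)e^{-T}$, so Fano's inequality gives $H(X|U^L)\le e^{-T+o(T)}$.

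Given $X=x$, the expected total cost is at most

$$\frac1{1-2\eta'}\Big(\frac T{(1-\eta)^2\beta_x}+\eta'\,O(T)+O(1)\Big),$$

where the constant in $O(T)$ does not depend on $\eta'$. Average over $x$ and substitute into (22). Letting $T\to\infty$, then $\eta'\to0$, and then $\eta\to0$ shows that the exponent is at least $\beta$. ∎
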